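# The Sharp Identifiability Rate of High-dimensional Asymmetric Linear ODE Systems with a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear ordinary differential equation (ODE) system can be recovered from one trajectory only if the initial condition excites every mode. The initial condition-based identifiability score (ICIS) of Qiu, Xu, Soltanalizadeh and Wu measures the weakest of these excitations. They proved that it tends to zero with the dimension for a class of symmetric random systems, and conjectured the same for the real Ginibre ensemble.

We prove this conjecture and find the exact rate, limit law and moments. The result covers every real elliptic ensemble with a fixed correlation $\tau\in(-1,1)$. In dimension $d$, the squared score divided by $8(1-\tau^2)|\mathbf x_0|^2/(d\log d)$ converges to a standard exponential variable, together with all of its moments.

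Consequently, the score tends to zero in $L^2$ if and only if $\mathbb E|\mathbf x_0|^2=o(d\log d)$. We also show that the weakest mode is oscillatory, and we locate its eigenvalue.

## 1. Background and Introduction

Homogeneous linear ODE systems are basic models for networks of interacting quantities. They have the form
$$\dot{\mathbf x}(t)=A\mathbf x(t),\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^d,\tag{1}$$
where $A$ is an unknown real $d\times d$ matrix. Many experiments cannot be restarted, so $A$ has to be inferred from one solution curve.

**Definition 1.** The matrix $A$ is *identifiable at* $\mathbf x_0$ if no other matrix generates the trajectory $e^{tA}\mathbf x_0$.

Stanhope, Rubin and Swigon [1] showed that this holds exactly when $\mathbf x_0$ lies in no proper invariant subspace of $A$. Qiu, Xu, Soltanalizadeh and Wu [2] made this criterion quantitative through the ICIS, denoted by $w_0^*$ and recalled in Section 2. Their main asymptotic result [2, Theorem 3.1] concerns symmetric, orthogonally invariant random matrices. It states that $\mathbb E(w_0^*)^2\to0$ if $\mathbf x_0$ is independent of $A$ and $\mathbb E|\mathbf x_0|^2=o(d^3)$.

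Their proof needs an orthogonal eigenbasis, so it excludes directed networks. They conjectured that $\mathbb E(w_0^*)^2\to0$ also for the real Ginibre ensemble (GinOE) when the coordinates of $\mathbf x_0$ have bounded second moments [2, Conjecture S2.1]. They also asked for accurate convergence rates.

Related work has addressed other questions. Casolo, Becker and Kilbertus [3] studied exact unidentifiability of sparse systems. Luh and O'Rourke [4] bounded from below the inner products between a fixed vector and the eigenvectors of a non-Hermitian random matrix. The non-orthogonality of these eigenvectors is measured by the overlaps of Chalker and Mehlig [5]. The law of one diagonal overlap was found by Bourgade and Dubach [6] and Fyodorov [7], and by Osman [8] for non-real bulk eigenvalues of real matrices. Mean overlaps for elliptic ensembles were computed in [9].

These results do not determine the ICIS, which is a minimum over all modes. Non-orthogonality inflates a typical squared coefficient of $\mathbf x_0$ by a factor of order $d$, and taking the minimum over about $d$ modes gains the same factor. The conjecture is therefore decided by a logarithm, which comes from all intermediate distances to the spectral edge.

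In this study, we first prove a law of large numbers for the sum of the reciprocal overlaps. Secondly, we show that the number of very small coefficients is asymptotically Poisson, which gives the limit law of the ICIS. Finally, we prove tail bounds that give convergence of all moments. To our knowledge, even the qualitative conjecture was open.

Several of our tools have earlier sources. The recursion for overlaps in a Schur basis comes from [5, 6], and Lemma S1 adapts the product decomposition of [6] to real matrices. The Schur form was used to study angles between eigenvectors in [10]. Lemma S6 uses Kostlan's radial computation [11] and the clustering method for point processes (see, e.g., [12]). Lemma S7 uses the classical device of smearing Coulomb charges.

## 2. Initial Condition-based Identifiability Score (ICIS)

### 2.1 Eigenvectors and Overlaps

Suppose that the spectrum $\Lambda$ of $A$ is simple. For $\lambda\in\Lambda$, let $r_\lambda$ be a unit right eigenvector, with $r_{\bar\lambda}=\bar r_\lambda$. Let $l_\lambda$ be the left eigenvector, a row, with $l_\lambda r_\lambda=1$. Then
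$$\mathbf x(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{\lambda t}r_\lambda,\qquad c_\lambda:=l_\lambda\mathbf x_0 .$$
We write $q_\lambda:=|l_\lambda|^{-2}\in(0,1]$ for the reciprocal of the diagonal overlap.

The ICIS is defined through a real Jordan basis. We normalize this basis as in [2, Example 1]: it consists of $r_\lambda$ for real $\lambda$, and of $(\operatorname{Re}r_\lambda,\operatorname{Im}r_\lambda)$ for each conjugate pair.

**Definition 2** ([2]). The ICIS is the smallest Euclidean norm of a block of coordinates of $\mathbf x_0$ in this basis. That is,
$$w_0^*=\min\Big\{\min_{\lambda\in\Lambda\cap\mathbb R}|c_\lambda|,\ \min_{\lambda\in\Lambda\setminus\mathbb R}2|c_\lambda|\Big\}.\tag{2}$$

### 2.2 The Real Elliptic Ensemble

**Definition 3.** For $\tau\in(-1,1)$, the real elliptic ensemble has density proportional to
$$\exp\big(-\tfrac12\operatorname{tr}AA'+\tfrac\tau2\operatorname{tr}A^2\big),$$
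where $'$ denotes the transpose.

Here $\tau$ is the correlation between $A_{ij}$ and $A_{ji}$ for $i\ne j$. The case $\tau=0$ is the GinOE. After rescaling, which does not affect $w_0^*$, the limit $\tau\to1$ is the Gaussian orthogonal ensemble.

For $z=x+iy$, put
$$\nu:=1-\tau^2,\qquad D(z):=\nu d-(1-\tau)^2x^2-(1+\tau)^2y^2 .$$
The eigenvalues fill the ellipse $\mathcal E:=\{D\ge0\}$. We write $h(z):=\operatorname{dist}(z,\partial\mathcal E)$.

## 3. Identifiability for High-dimensional Asymmetric Systems

**Theorem 1.** *Assume that:*

*(a) $A$ is drawn from the real elliptic ensemble with a fixed $\tau\in(-1,1)$;*

*(b) $\mathbf x_0\neq0$ is deterministic, or random and independent of $A$.*

*Then the following hold as $d\to\infty$, uniformly in the law of $\mathbf x_0$.*

*(i) For every $t\ge0$,*
$$\mathbb P\left(\frac{d\log d}{8(1-\tau^2)}\cdot\frac{(w_0^*)^2}{|\mathbf x_0|^2}>t\right)\longrightarrow e^{-t}.$$

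*(ii) For every fixed $p>0$ with $\mathbb E|\mathbf x_0|^{2p}<\infty$,*
$$\mathbb E(w_0^*)^{2p}=(1+o(1))\,\Gamma(1+p)\left(\frac{8(1-\tau^2)}{d\log d}\right)^p\mathbb E|\mathbf x_0|^{2p}.$$

*(iii) With probability tending to one, the eigenvalue $\lambda_*$ attaining (2) is non-real and lies in $\mathcal E$. Moreover, $\log h(\lambda_*)/\log d$ converges in law to the uniform distribution on $[0,1/2]$.*

*Proof.* See Section S5 of the Supplementary Text. ∎

**Corollary 2.** *Under (a) and (b), $\mathbb E(w_0^*)^2\to0$ if and only if $\mathbb E|\mathbf x_0|^2=o(d\log d)$. In particular, Conjecture S2.1 of [2] is true.*

*Proof.* Take $p=1$ in (ii). Bounded second moments of the coordinates give $\mathbb E|\mathbf x_0|^2=O(d)$. ∎

**Remarks.**

1. The constant can be anticipated as follows. Near $z$, the mean of $q_\lambda$ is about $2/D(z)$, and the eigenvalue density is $1/\pi$. Integrating over the upper half of $\mathcal E$, up to unit distance from the edge, gives $\log d/(2\nu)$. For standard Gaussian $\mathbf x_0$, this is the rate at which small values of $|c_\lambda|^2$ occur. Definition 2 supplies a further factor 4.

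2. One could instead use an orthonormal basis in each invariant plane. The resulting score is at most (2), because $|2\operatorname{Re}(c_\lambda r_\lambda)|\le2|c_\lambda|$. The conjecture therefore holds under that convention too.

**Example.** Let $\mathbf x_0\sim N(0,I_d)$. For symmetric systems, $w_0^*$ has order $1/d$ by [2]. For the GinOE, Theorem 1 gives $\mathbb E(w_0^*)^2\sim8/\log d$. If $\mathbf x_0$ is multiplied by $\log d$, the score still tends to zero in the symmetric case, but it diverges for the GinOE.

## 4. Conclusions

The ICIS of a Gaussian asymmetric system does vanish in high dimension, but only logarithmically for initial conditions with coordinates of order one. The growth threshold for $\mathbb E|\mathbf x_0|^2$ is $d\log d$, compared with $d^3$ in the symmetric theorem of [2]. Scores of symmetric and asymmetric systems should therefore not be compared on a common scale.

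Our proof uses the Gaussian Schur decomposition and keeps $\tau$ fixed. Non-Gaussian entries, and the transition in which $\tau\to1$ with $d$, are not treated here.

---

# Supplementary Text

## S1. Conventions and Known Results

Throughout, $d$ is large. Constants $c,C$ may depend on $\tau$ and on fixed exponents. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

The symbols $\mathbb P_\Lambda,\mathbb E_\Lambda,\|\cdot\|_{p,\Lambda}$ refer to conditioning on the spectrum. Conditional estimates are uniform over the spectra considered, so union bounds over polynomially many choices are allowed.

We write $\mathbb H$ for the open upper half-plane, $\Lambda_+=\Lambda\cap\mathbb H$, and $y_z=|\operatorname{Im}z|$. A *square* is a set $[m,m+1)\times[n,n+1)$ with $m,n\in\mathbb Z$. Planar integrals are taken with respect to area.

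Let $\pm a$ be the real points of $\partial\mathcal E$. We use the following elementary facts.

- We have $|D|\ge c\sqrt d\,h$ everywhere, and $D\le C\sqrt d\,h$ in $\mathcal E$.
- The set $\{D\ge u\}$ has area $\pi(d-u/\nu)$ for $u\le\nu d$.
- We have $h(w)+y_w\ge c\operatorname{dist}(w,\{\pm a\})$.
- For $r,u\ge1$, a disc of radius $r$ meets $\{h\le u\}$ in area at most $Cru$.

Dyadic decomposition then gives, for all $z$ and $r\ge1$,
$$\int\frac{e^{-ch(w)}+(1+y_w^2)^{-1}}{r^2+|w-z|^2}\,dw\le\frac Cr,\qquad \int\frac{e^{-ch(w)}}{1+y_w}\,dw\le C\log d.\tag{S.1}$$
For $z\in\mathcal E$ and $0<r\le h(z)$, we also have
$$\frac1\pi\int_{w\in\mathcal E,\ |w-z|>r}\frac{dw}{|w-z|^2}=\log\frac{D(z)}{r^2}.\tag{S.2}$$
Indeed, the two distances from $z$ to $\partial\mathcal E$ along a line of direction $\theta$ have product $D(z)/[(1-\tau)^2\cos^2\theta+(1+\tau)^2\sin^2\theta]$. The logarithm of this denominator has mean zero over $\theta$.

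We rely on four published results.

**(F1) Schur form** [13]. Condition on $\Lambda$, and order the real eigenvalues and conjugate pairs in any way determined by $\Lambda$. Then $A$ is orthogonally similar to a block upper triangular matrix $T$ with the following law.

- The entries above the diagonal blocks are standard normal.
- These entries and the diagonal blocks are mutually independent.
- The block of a pair $\mu,\bar\mu$ is unitarily similar to $\begin{pmatrix}\mu&\delta\\0&\bar\mu\end{pmatrix}$, where $\delta>0$ has density proportional to $\delta e^{-\delta^2/2}(\delta^2+4y_\mu^2)^{-1/2}$.

In particular, $\mathbb P_\Lambda(\delta>t)\le e^{-t^2/2}$. A unit eigenvector $v$ of such a block satisfies $|v'v|=\delta/(\delta^2+4y_\mu^2)^{1/2}$.

The ordering is arbitrary because the Jacobian is the product of the absolute resultants of the blocks. The conditional law does not depend on $\tau$, because $\operatorname{tr}A^2$ is a function of $\Lambda$. Also, $A'$ and $A$ have the same conditional law.

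**(F2) Eigenvalue density** [13, 14]. Put
$$V(z)=(1-\tau)x^2+(1+\tau)y^2,\qquad \omega(z)=\sqrt{\pi/2}\;e^{2y^2}\operatorname{erfc}(\sqrt2|y|).$$
On unordered configurations of real points and points of $\mathbb H$, the spectrum has density
$$\frac1{Z_d}\prod_{i<j}|\lambda_i-\lambda_j|\prod_{i=1}^de^{-V(\lambda_i)/2}\prod_{\lambda\in\Lambda_+}\sqrt{8/\pi}\,\omega(\lambda),$$
where
$$Z_d=\Big(\frac2{1-\tau}\Big)^{d(d+1)/4}(1+\tau)^{-d(d-1)/4}\prod_{j=1}^d\Gamma(j/2).$$
We have $\omega(z)\le C/(1+y_z)$ and $2y_z\omega(z)=1+O((1+y_z^2)^{-1})$.

**(F3) Pfaffian correlations** [15–18]. Define the Hermite polynomials $p_n$ by $\sum_np_n(z)t^n/n!=\exp(tz-\tau t^2/(2\nu))$. With $\eta_n=\pi n!\,\nu^{-n-1/2}$, the functions $\varphi_n=\eta_n^{-1/2}p_ne^{-V/2}$ are orthonormal in $L^2(\mathbb C)$. Put
$$K(z,w)=K_d(z,w):=\sum_{n=0}^{d-2}(1-\tau^{d-1-n})\varphi_n(z)\overline{\varphi_n(w)}.$$
Formula (22) of [15], after rescaling, says that a matrix of size $d-2$ satisfies
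$$e^{-V(z)}\,\mathbb E|\det(z-A)|^2=\frac{\eta_{d-2}}{1-\tau}K_d(z,z).\tag{S.3}$$
This identity is rational in $\tau$, so it also holds for $\tau<0$. The correlation functions of $\Lambda_+$ are
$$\rho_n(z_1,\dots,z_n)=\operatorname{Pf}[\mathcal K(z_i,z_j)]_{i,j\le n},\qquad \mathcal K(z,w)=\begin{pmatrix}\kappa(z,w)&\kappa(z,\bar w)\\ \kappa(\bar z,w)&\kappa(\bar z,\bar w)\end{pmatrix},$$
where
$$\kappa(z,w)=-i(z-w)\sqrt{\omega(z)\omega(w)}\,K(z,\bar w).$$
This holds for both parities of $d$. The Pfaffian form, with $\kappa$ equal to the weights times an antisymmetric polynomial, is given in [17] for even $d$ and in [18] for odd $d$. The polynomial is determined by $\rho_1$. In turn, (F2), (S.3) and $Z_d/Z_{d-2}=\sqrt{8/\pi}\,\eta_{d-2}/(1-\tau)$ give $\rho_1(z)=2y_z\omega(z)K(z,z)$.

**(F4) Matrix Freedman inequality** [19, Corollary 1.3]. Let $Y_i$ be complex $n\times n$ martingale differences with $\|Y_i\|\le L$. Suppose that the sums of the conditional expectations of $Y_iY_i^*$ and of $Y_i^*Y_i$ both have norm at most $\sigma^2$. Then
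$$\mathbb P\Big(\max_k\Big\|\sum_{i\le k}Y_i\Big\|\ge t\Big)\le4n\exp\Big(-\frac{t^2}{2\sigma^2+2Lt/3}\Big).$$

## S2. Eigenvectors Conditional on the Spectrum

Call $S\subset\Lambda$ *symmetric* if $\bar S=S$. All sets in this section are symmetric and determined by $\Lambda$. For $\lambda\in S$, define
$$q_\lambda(S)=\operatorname{dist}\big(r_\lambda,\operatorname{span}\{r_\mu:\mu\in S\setminus\{\lambda\}\}\big)^2,\qquad F_\lambda(S)=\prod_{\mu\in S\setminus\{\lambda\}}\big(1+|\lambda-\mu|^{-2}\big).$$
Define $\tilde q_\lambda(S)$ in the same way from the unit left eigenvectors $\hat l_\lambda=l_\lambda/|l_\lambda|$. Then $q_\lambda(\Lambda)=\tilde q_\lambda(\Lambda)=q_\lambda$. By transposition, the families $q$ and $\tilde q$ have the same conditional law.

Let $\zeta_k$ denote a Gamma variable of shape $k$ and scale 1, and put $\chi(u)=\mathbb E[u/(u+\zeta_1)]$. Then
$$1-\chi(u)\le1/u,\qquad \chi(u)\le(1+1/u)^{-c},\qquad \mathbb E\chi(\zeta_k)=\frac k{k+1}.\tag{S.4}$$
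For the middle bound, note that $\log\chi(u)/\log(1+1/u)$ is continuous and negative, and tends to $-1$ at $0$ and at $\infty$. The last identity is the mean of a Beta variable.

**Lemma S1.** *Let $\lambda\in S$ and $p\ge1$. The constants below depend only on $p$.*

*(a) $\|1/q_\lambda(S)\|_{p,\Lambda}\le F_\lambda(S)^{C_p}$.*

*(b) $\|q_\lambda\|_{2,\Lambda}\le C\exp\big(-\sum_{\mu\in\Lambda}(C_0+|\lambda-\mu|^2)^{-1}\big)$.*

*(c) If $\lambda\in\mathbb H$ and $y_\mu\ge Y\ge1$ for all $\mu\in S$, then*
$$\mathbb E_\Lambda q_\lambda(S)=\prod_{\mu\in S\cap\mathbb H,\ \mu\ne\lambda}\chi(|\lambda-\mu|^2)+O(|S|/Y).$$

*(d) If $\Sigma:=\sum_{\mu\notin S}|\lambda-\mu|^{-4}\le1$, then*
$$\Big\|\log\frac{q_\lambda(S)}{q_\lambda}-\sum_{\mu\notin S}|\lambda-\mu|^{-2}\Big\|_{p,\Lambda}\le C_p\sqrt\Sigma .$$

*(e) If $\mu\in S_*$ and $S\cap S_*=\emptyset$, then $q_\lambda(S)$ and $\tilde q_\mu(S_*)$ are independent given $\Lambda$.*

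*Proof.* In (F1), put the block of $\lambda$ first, followed by the other blocks of $S$. Let $B_m$ be the $m$th block, $\Xi_m$ the Gaussian block column above it, and $S_m$ the spectrum of the first $m$ blocks.

The leading part of $T$ formed by these blocks represents $A$ on $\operatorname{span}\{r_\mu:\mu\in S_m\}$. The corresponding truncation $l^{(m)}$ of $l_\lambda$ is its left eigenvector dual to $r_\lambda$. Hence $q_\lambda(S_m)=|l^{(m)}|^{-2}$. The new entries of $l^{(m)}$ are $l^{(m-1)}\Xi_m(\lambda-B_m)^{-1}$, so
$$q_\lambda(S_m)=\frac{q_\lambda(S_{m-1})}{1+W_m},\qquad W_m=|X_m(\lambda-B_m)^{-1}|^2,\qquad X_m=\frac{l^{(m-1)}\Xi_m}{|l^{(m-1)}|}.$$
The initial value is $1$ for real $\lambda$, and $(1+\delta^2|\lambda-\bar\lambda|^{-2})^{-1}$ otherwise.

Given the preceding columns, the entries of $X_m$ are i.i.d. centered complex Gaussians of mean square one, not necessarily circular. They are independent of $B_m$. Given also $B_m$, the variable $W_m$ is thus a nonnegative Gaussian quadratic form with mean
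$$\|(\lambda-B_m)^{-1}\|_F^2=u_1+u_2+\delta^2u_1u_2,\qquad u_1=|\lambda-\mu|^{-2},\quad u_2=|\lambda-\bar\mu|^{-2}.$$
Here $\mu$ is an eigenvalue of $B_m$, and we set $u_2=0$ for a real block. Put $\sigma_m=u_1+u_2$.

(a) Given the preceding columns, the $L^p$ norm of $1+W_m$ is at most
$$1+C_p(u_1+u_2+u_1u_2)\le[(1+u_1)(1+u_2)]^{C_p}.$$
The initial value is bounded in the same way. Iterating proves (a).

(b) Let $\xi$ be a real standard normal. By convexity, the conditional mean of $(1+W_m)^{-2}$ is at most $\mathbb E(1+\sigma_m\xi^2)^{-2}$. The function $s\mapsto-\frac12\log\mathbb E(1+s\xi^2)^{-2}$ is increasing and equals $s+O(s^2)$ near zero. It is therefore at least $s/(1+Cs)$ for all $s\ge0$. Concavity gives
$$\frac{\sigma_m}{1+C\sigma_m}\ge\sum_{i=1}^2\frac{u_i}{1+2Cu_i}.$$
Iterate with $C_0=2C$. Including the first block in the sum costs a constant factor.

(c) Choose $\mu\in\mathbb H$. Let $(v,v_2)$ be a unitary Schur basis of $B_m$, and put $Z=X_mv$ and $Z_2=X_mv_2$. Then
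$$W_m=u_1|Z|^2+u_2\big|\delta Z/(\lambda-\mu)+Z_2\big|^2,$$
and consequently
$$0\le(1+u_1|Z|^2)^{-1}-(1+W_m)^{-1}\le2u_2(\delta^2+|Z_2|^2).$$
The right side has mean $O(Y^{-2})$.

Given the preceding columns and $B_m$, the variable $|Z|^2$ has the law of $\frac{1+e}2\xi_1^2+\frac{1-e}2\xi_2^2$. Here $\xi_1,\xi_2$ are independent standard normals and $0\le e\le|v'v|\le\delta/(2Y)$. Replacing $e$ by zero changes $(1+u_1|Z|^2)^{-1}$ by at most $e$. So the conditional mean of $(1+W_m)^{-1}$ is $\chi(|\lambda-\mu|^2)+O(1/Y)$. The initial value has mean $1+O(Y^{-2})$. All factors lie in $[0,1]$, so the errors add.

(d) For the blocks outside $S$, we have $\sum\sigma_m^2\le2\Sigma$ and $\|W_m\|_{p,\Lambda}\le C_p\sigma_m$. The conditional mean of $W_m$ is $\sigma_m+O(\sigma_m^2)$. Now use $|\log(1+W_m)-W_m|\le W_m^2$, and apply Burkholder's inequality to the conditionally centered $W_m$.

(e) Put $S$ first and $S_*$ last. Then $q_\lambda(S)$ depends only on the top left part of $T$, and $\tilde q_\mu(S_*)$ only on a disjoint bottom right part. ∎

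Let $G_S$ be the Gram matrix of $(\hat l_\lambda)_{\lambda\in S}$.

**Lemma S2.** *Fix $\gamma>0$ and put $R=d^\gamma$. Suppose that $S$ contains no real point, and that its points are at mutual distance at least $R$. Then, w.o.p. given $\Lambda$,*
$$\|G_S-I\|\le CR^{-1/4}.$$

*Proof.* By transposition, we may consider right eigenvectors. Put $S$ first in (F1), and keep only its $n=|S|/2$ blocks. Condition on the diagonal blocks. W.o.p. every $\delta$ is at most $\log d$.

The matrix $V_i$ of unit eigenvectors of $B_i$ then satisfies $\|V_i^*V_i-I\|\le R^{-1}\log d$. The two spectral projections $P_\mu$ of $B_i$ have norm at most 2. By separation, the $j$th nearest neighbor of a point of $S$ is at distance at least $cR\sqrt j$. Therefore
$$\sigma^2:=\max_{\mu\in S}\sum_{\lambda\in S\setminus\{\mu\}}|\lambda-\mu|^{-2}\le CR^{-2}\log d.$$

Let $\mathcal R_i$ be the block upper triangular eigenvector matrix of the part of $T$ formed by blocks $i,\dots,n$, with diagonal blocks $V_i,\dots,V_n$. Let $\Lambda_i$ be its diagonal matrix of eigenvalues. The first block row of $\mathcal R_i$ is $(V_i,Y_i)$, where
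$$Y_i=\sum_{\mu\in\operatorname{spec}B_i}P_\mu\,\Xi^{(i)}\,\mathcal R_{i+1}(\Lambda_{i+1}-\mu)^{-1}$$
and $\Xi^{(i)}$ is the Gaussian block row to the right of $B_i$. Embed $Y_i$ in its position in a $2n\times2n$ matrix, and expose the rows from the bottom up.

Suppose that $\|\mathcal R_{i+1}\|\le3$. Then $Y_i$ is conditionally a centered Gaussian matrix with
$$\mathbb E\,Y_i^*Y_i\preceq C\sum_{\mu\in\operatorname{spec}B_i}|\Lambda_{i+1}-\mu|^{-2}.$$
Also, $\mathbb E\,Y_iY_i^*$ is supported on the $i$th diagonal block and has trace at most $C\sigma^2$. In particular, $\|Y_i\|_F\le R^{-1/2}$ w.o.p.

Replace $Y_i$ by zero unless both $\|\mathcal R_{i+1}\|\le3$ and $\|Y_i\|_F\le R^{-1/2}$. By symmetry of the Gaussian law, the resulting matrices are martingale differences. Both variance sums in (F4) have norm at most $C\sigma^2$. Hence, w.o.p., all partial sums have norm at most $R^{-1/4}$.

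Induction from the bottom shows that w.o.p. no replacement occurs, since $\sqrt2+R^{-1/4}<3$. Thus $\|\mathcal R_1-\operatorname{diag}(V_i)\|\le R^{-1/4}$. Normalizing the columns of $\mathcal R_1$ finishes the proof. ∎

## S3. Estimates for the Spectrum

By Mehler's formula, $K_\infty(z,w):=\sum_{n\ge0}\varphi_n(z)\overline{\varphi_n(w)}$ equals the Ginibre kernel $\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$, up to conjugation by a function of modulus one. In particular, $|K_\infty(z,w)|=\pi^{-1}e^{-|z-w|^2/2}$. The same formula gives, for $|s\tau|<1$,
$$\pi\sum_{n\ge0}s^n|\varphi_n(z)|^2=\sqrt{\frac\nu{1-s^2\tau^2}}\,\exp\Big[(s-1)\Big(\frac{1-\tau}{1+s\tau}x^2+\frac{1+\tau}{1-s\tau}y^2\Big)\Big].\tag{S.5}$$

**Lemma S3.** *For all $z,w$, we have $\int_{\mathbb C}|K(z,u)|^2du\le C$ and*
$$|K(z,w)|\le e^{-|z-w|^2/2}+Ce^{-ch(z)-ch(w)}.$$
*If $z\in\mathcal E$, then $|K-K_\infty|(z,w)\le Ce^{-ch(z)}$. If $z\notin\mathcal E$, then $|K(z,w)|\le Ce^{-ch(z)}$. On $\mathbb H$,*
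$$|\rho_1(z)-\pi^{-1}1_{\mathcal E}(z)|\le Ce^{-ch(z)}+C(1+y_z^2)^{-1}.\tag{S.6}$$

*Proof.* Write $K=\sum_{n\ge0}\theta_n\varphi_n\otimes\bar\varphi_n$. Then $0\le\theta_n\le2$ and $|\theta_n-1|\le1$. Orthonormality gives the integral bound.

At $s=1$, the quadratic form in (S.5) equals $d-D(z)/\nu$. For $s=1+d^{-1/2}$, we have $|\theta_n-1|\le s^{n-d+1}$. Hence
$$\sum_n|\theta_n-1||\varphi_n(z)|^2\le Ce^{-D(z)/(\nu\sqrt d)}\qquad(z\in\mathcal E).$$
For $s=1-d^{-1/2}$, we have $\theta_n\le2s^{n-d}$. Hence
$$K(z,z)\le Ce^{-|D(z)|/(2\nu\sqrt d)}\qquad(z\notin\mathcal E).$$
The Cauchy–Schwarz inequality gives the two one-sided estimates. Applying them to whichever of $z,w$ has larger $h$ gives the global estimate. Finally, (S.6) follows from $\rho_1=2y\omega K$. ∎

**Lemma S4.** *Let $f:\mathbb H\to[-1,1]$ have bounded support. Then*
$$\log\mathbb E\exp\sum_{\lambda\in\Lambda_+}f(\lambda)\le\int f\rho_1+C\int f^2+C\mathcal B(f),$$
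*where*
$$\mathcal B(f):=\iint\frac{|f(z)f(w)|\,|z-w|^2}{(1+y_z)(1+y_w)}\,e^{-ch(z)-ch(w)}\,dz\,dw.$$

*Proof.* Put $\phi=e^f-1$, so that $\phi\le f+f^2$ and $|\phi|\le2|f|$. The expectation is a Fredholm Pfaffian. By [20], its square is $\det(I+\mathsf M)$, where $\mathsf M$ is the finite rank operator with kernel
$$\phi(z)^{1/2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}\mathcal K(z,w)\,\phi(w)^{1/2}.$$
Its trace is $2\int\phi\rho_1$. Applying $|1+m|\le e^{\operatorname{Re}m+|m|^2/2}$ to its eigenvalues gives
$$|\det(I+\mathsf M)|\le\exp\Big(2\int\phi\rho_1+\tfrac12\|\mathsf M\|_{HS}^2\Big).$$
Since $|z-\bar w|^2=|z-w|^2+4y_zy_w$ on $\mathbb H$,
$$\|\mathcal K(z,w)\|_F^2\le C\Big(1+\frac{|z-w|^2}{(1+y_z)(1+y_w)}\Big)\big(|K(z,w)|^2+|K(z,\bar w)|^2\big).$$
For the first term in the first bracket, use the integral bound of Lemma S3. For the second, use its global pointwise bound. Together with $2|f(z)f(w)|\le f(z)^2+f(w)^2$, these give $\|\mathsf M\|_{HS}^2\le C\int f^2+C\mathcal B(f)$. ∎

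From now on, fix $\alpha\in(1/2,1)$ and $0<\gamma\le(\alpha-1/2)/20$, and put
$$R=d^\gamma,\qquad \Omega=\Omega_\alpha:=\{z:\ D(z)\ge d^\alpha,\ \operatorname{Im}z\ge d^{2/5}\}.$$
On $\Omega$ we have $h\ge cR^{20}$ and $y\ge R^{16}$. A horizontal line at height at most $d^{2/5}+1$ contributes $O(d^{-1/2}\log d)$ to $\int_{\mathcal E}(D+\sqrt d)^{-1}$. With the area formula of Section S1, this gives
$$\int_\Omega\frac2{\pi D}=\frac{1-\alpha}\nu\log d+O(1).\tag{S.7}$$

**Lemma S5.** *The following hold w.o.p.*

*(a) Each square contains at most $\log^2d$ points of $\Lambda_+$, and at most $d^{3/5}$ eigenvalues are real.*

*(b) Every eigenvalue is within distance $\log^2d$ of $\mathcal E$.*

*(c) Uniformly for $z\in\Omega$,*
$$\sum_{\mu\in\Lambda,\ |\mu-z|>R}|z-\mu|^{-2}=\log\frac{D(z)}{R^2}+O(R^{-1/2}).$$

*Proof.* (b) For non-real eigenvalues, integrate the bound $\rho_1\le Ce^{-ch}$, which holds outside $\mathcal E$. As in [21], (F2) shows that the intensity of real eigenvalues is
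$$\frac{Z_{d-1}}{Z_d}\,e^{-V(x)/2}\,\mathbb E|\det(x-A)|,$$
where this matrix has size $d-1$. By (S.3), the square of the intensity is at most
$$CZ_{d-1}Z_{d+1}Z_d^{-2}K_{d+1}(x,x)\le C\sqrt d\,K_{d+1}(x,x).$$
Apply Lemma S3 in dimension $d+1$ and integrate.

(a) Lemma S4, applied to the indicator of a square $b$, gives
$$\mathbb E\,e^{|\Lambda_+\cap b|}\le C.\tag{S.8}$$
With (b) and a union bound, this proves the first claim.

Put $U=\{w\in\mathcal E\cap\mathbb H:h(w)\ge\log^2d\}$. For $|f|\le1$ supported in $U$, the term $\mathcal B(f)$ is negligible. By (S.6), $\int_U\rho_1=d/2-O(\sqrt d\log^2d)$. Taking $f=-d^{-1/2}1_U$ in Lemma S4 shows that w.o.p.
$$|\Lambda\cap U|\ge d/2-C\sqrt d\log^2d.$$
This proves the second claim.

(c) By (a), real eigenvalues contribute $O(d^{-1/5})$. By (a) and (b), non-real eigenvalues outside $U\cup\bar U$ contribute $O(R^{-1}\log^4d)$. Moving $z$ by at most one changes the remaining sum by $O(R^{-1}\log^2d)$, and changes $\log D(z)$ by $O(1/R)$. It therefore suffices to consider lattice points within distance one of $\Omega$.

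Put $f_z(w)=|z-w|^{-2}1_{|z-w|>R}$, and apply Lemma S4 to
$$f(w)=\pm\tfrac R2\big(f_z(w)+f_z(\bar w)\big)1_U(w).$$
Here $\int f^2\le C$. So the sum over $U\cup\bar U$ is within $R^{-1/2}$ of its mean, except with probability at most $Ce^{-\sqrt R/2}$. By (S.1), (S.2) and (S.6), this mean is $\log(D(z)/R^2)+O(R^{-1}\log^2d)$. ∎

For $\lambda\in\Lambda\cap\Omega$, define
$$m_\lambda=\frac{R^2}{D(\lambda)},\qquad H_\lambda=\prod_{\mu\in\Lambda,\ 0<|\mu-\lambda|\le R}\chi(|\mu-\lambda|^2).$$
Let $J$ be the set of $\lambda\in\Lambda\cap\Omega$ that have no other eigenvalue within distance $1/\log d$.

**Lemma S6.** *For $I=\Lambda\cap\Omega$ and for $I=J$, w.o.p.*
$$\sum_{\lambda\in I}m_\lambda H_\lambda=(1+o(1))\frac{1-\alpha}\nu\log d,$$
*where the $o(1)$ has a deterministic bound.*

*Proof.* Take $\varepsilon=0$ in the first case and $\varepsilon=1/\log d$ in the second. Define
$$\phi(w)=\begin{cases}1,&|w|\le\varepsilon,\\ 1-\chi(|w|^2),&\varepsilon<|w|\le R,\\ 0,&|w|>R.\end{cases}$$
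The sum in question is $\sum_{\lambda\in\Lambda\cap\Omega}m_\lambda\prod_{\mu\ne\lambda}(1-\phi(\mu-\lambda))$.

*Step 1: the mean.* Fix $z\in\Omega$, and consider points $w,w'$ within distance $R$ of $z$. By Lemma S3, $\kappa(w,w')$ and $\kappa(\bar w,\bar w')$ are negligible. Also,
$$\kappa(w,\bar w')=K_\infty(w,w')+O(\epsilon_d),\qquad \epsilon_d:=Rd^{-2/5}.$$
Without the errors, the Pfaffian in (F3) equals $\det[K_\infty(z_i,z_j)]$. Each of its sub-Pfaffians is then zero or, up to sign, a minor of this positive semidefinite matrix, whose diagonal entries are $1/\pi$. So each has modulus at most one. The expansion of the Pfaffian of a sum now gives
$$\big|\rho_n-\det[K_\infty(z_i,z_j)]\big|\le\sum_{k\ge1}\binom{2n}{2k}(2k-1)!!\,(C\epsilon_d)^k\le e^{Cn^2\epsilon_d}-1.\tag{S.9}$$

By inclusion–exclusion, the required mean is $\int_\Omega R^2D(z)^{-1}\Phi(z)\,dz$, where
$$\Phi(z)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\rho_{n+1}(z,w_1,\dots,w_n)\prod_{i=1}^n\phi(w_i-z)\,dw_i.$$
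By (S.4), $\int\phi\le\pi+2\pi\log R$. The Bonferroni inequalities and (S.9) allow us to truncate the series at $n=\lceil\log^2d\rceil$ with negligible error. Replacing the correlation functions by the determinants then costs at most
$$C\epsilon_d\,e^{\int\phi}\log^4d\le CR^{1+2\pi}d^{-2/5}\log^4d=o(R^{-2}),$$
because $\gamma<1/40$. The tail of the determinantal series is also negligible.

The determinants are translation invariant, so we may take $z=0$. A Schur complement at this point gives the factor $1/\pi$ and the kernel $\sum_{n\ge1}e_n\otimes\bar e_n$, where $e_n(w)=w^ne^{-|w|^2/2}/\sqrt{\pi n!}$. Since $\phi$ is radial, the matrix $[\int\phi e_n\bar e_m]$ is diagonal. The series therefore sums to
$$\frac1\pi\prod_{k\ge2}(1-a_k),\qquad a_k=\mathbb E\,\phi(\sqrt{\zeta_k}).$$
By (S.4),
$$\sum_{2\le k\le R^2}\Big|a_k-\frac1{k+1}\Big|+\sum_{k>R^2}a_k\le\sum_{k\ge2}\mathbb P(\zeta_k\le\varepsilon^2)+\sum_{k\le R^2}\frac{\mathbb P(\zeta_k>R^2)}{R^2}+\sum_{k>R^2}\frac{\mathbb P(\zeta_{k-1}\le R^2)}{k-1}.$$
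The right side is $O(\varepsilon^2+1/R)$, because $\#\{k:\zeta_k\le u\}$ can be realized as a Poisson variable of mean $u$. Since $\prod_{k=2}^n\frac k{k+1}=\frac2{n+1}$, we obtain $\Phi(z)=(2+o(1))/(\pi R^2)$ uniformly in $z$. Equation (S.7) now gives the asserted mean.

*Step 2: concentration.* Let $Y_b$ be the contribution of the eigenvalues in a square $b$. It depends only on the spectrum in the disc of radius $R+1$ about the center $z_b$. By (S.8), its $L^p$ norm is at most $C_pR^2/D(z_b)$. These bounds have sum $O(R^2\log d)$ and maximum $O(R^2d^{-\alpha})$.

Expand $\mathbb E[\sum_b(Y_b-\mathbb EY_b)]^{2p}$ for an integer $p$. Consider a term in which one square is farther than $R^5$ from the other $2p-1$ squares. Let $W$ be the union of the associated discs, so that $|W|\le CR^2$.

By Lemma S3, all kernel entries on $W$ are bounded, and those joining the isolated disc to the others are at most $e^{-R^9}$. Deleting these joining entries gives the correlation functions $\rho_n'$ of the process in which the two parts are made independent. Differentiating the Pfaffian along a linear interpolation and using Hadamard's inequality gives
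$$|\rho_n-\rho_n'|\le e^{-R^9}(Cn)^{n/2}.$$
Inclusion–exclusion for the Janossy densities bounds the total variation distance between the two processes by
$$\sum_n\frac{2^n}{n!}\int_{W^n}|\rho_n-\rho_n'|\le Ce^{-R^9+CR^4}.$$
Under independence, the term has mean zero. By Cauchy–Schwarz and the moment bounds, its true mean is negligible.

In every other term, the squares form at most $p$ clusters when squares within distance $R^5$ are joined. A cluster of $k$ squares contributes at most $C_p(R^2\log d)(R^{12}d^{-\alpha})^{k-1}$ after summation. The whole moment is therefore at most
$$C_p(R^{14}d^{-\alpha}\log d)^p\le C_pd^{-p/2}.$$
As $p$ is arbitrary, the sum is w.o.p. within one of its mean. ∎

We call a spectrum *regular* if it satisfies the conclusions of Lemmas S5 and S6. The next lemma controls the remaining spectra.

**Lemma S7.** *For every $p>0$, we have $\mathbb E\min_{\lambda\in\Lambda}F_\lambda(\Lambda)^p\le d^{C_p}$.*

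*Proof.* Put $\Pi=\prod_{i<j}(1+|\lambda_i-\lambda_j|^{-2})^{1/2}$. Then $\min_\lambda F_\lambda(\Lambda)\le\Pi^{4/d}$. By Jensen's inequality, it suffices to show that $\mathbb E\Pi\le e^{Cd\log d}$.

Apply Hadamard's inequality to $\det[\varphi_n(z_i)]_{0\le n<d,\,1\le i\le d}$, and use $K_\infty(z,z)=1/\pi$. For arbitrary complex $z_i$, this gives
$$\prod_{i<j}|z_i-z_j|^2\prod_ie^{-V(z_i)}\le\prod_{n<d}\eta_n\le e^{Cd\log d}Z_d^2.\tag{S.10}$$
The last step uses $\eta_n\asymp Z_{n+2}/Z_n$ and $Z_{d+1}/Z_d\le e^{Cd\log d}$.

Let $\xi_i$ be independent and rotation invariant, with $|\xi_i|^2\le d$ and $\mathbb P(|\xi_i|^2>t)=1/(1+t)$ for $t<d$. Then $\mathbb EV(z+\xi_i)=V(z)+\log(1+d)$. Subharmonicity and circular averaging give
$$\mathbb E\log|z+\xi_i-\xi_j|^2\ge\mathbb E\log\max(|z|^2,|\xi_i|^2)\ge\log(1+|z|^2)-1/d.$$
In (S.10), take $z_i=\sqrt{1-1/d}\,\lambda_i+\xi_i$, take logarithms, and average over the $\xi_i$. We obtain
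$$\Pi\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-V(\lambda_i)/2}\le e^{Cd\log d}Z_d\prod_ie^{-V(\lambda_i)/(2d)}.$$
Insert this into (F2). Since $\omega$ is bounded, each integration contributes at most $Cd$. The claim follows. ∎

## S4. The Sum of Reciprocal Overlaps

For $\lambda\in\Lambda\cap\Omega$, let $S_\lambda$ consist of the eigenvalues within distance $R$ of $\lambda$ or $\bar\lambda$. Assume that $\Lambda$ is regular. Then
$$|S_\lambda|\le CR^2\log^2d,\qquad \max m_\lambda\le R^2d^{-\alpha},\qquad \sum_{\lambda\in\Lambda\cap\Omega}m_\lambda\le CR^2\log^3d.\tag{S.11}$$
The points near $\bar\lambda$ contribute $O(1/R)$ to the sum in Lemma S5(c). That lemma also gives $\sum_{\mu\notin S_\lambda}|\lambda-\mu|^{-4}\le CR^{-2}\log d$. By Lemma S1(d), w.o.p. given $\Lambda$, all $\lambda\in\Lambda\cap\Omega$ therefore satisfy
$$q_\lambda=(1+O(R^{-1/2}))\,m_\lambda q_\lambda(S_\lambda)=(1+O(R^{-1/2}))\,m_\lambda\tilde q_\lambda(S_\lambda).\tag{S.12}$$

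**Proposition S8.** *For $I=\Lambda\cap\Omega$ and for $I=J$, with probability $1-O(R^{-1/2})$,*
$$\sum_{\lambda\in I}q_\lambda=(1+o(1))\frac{1-\alpha}\nu\log d.$$

*Proof.* Condition on a regular spectrum, and put
$$X=\sum_{\lambda\in I}m_\lambda q_\lambda(S_\lambda),\qquad \tilde X=\sum_{\lambda\in I}m_\lambda\tilde q_\lambda(S_\lambda).$$
These variables have the same law. Lemma S1(c) and (S.11) give
$$\mathbb E_\Lambda X=\sum_{\lambda\in I}m_\lambda H_\lambda+O(R^4d^{-2/5}\log^5d),$$
which has the required asymptotics by Lemma S6.

By Lemma S1(e), only pairs at distance at most $2R$ contribute to the covariance of $X$ and $\tilde X$. Hence
$$|\operatorname{Cov}_\Lambda(X,\tilde X)|\le CR^6d^{-\alpha}\log^5d\le d^{-1/2}.$$
By (S.11) and (S.12), $\mathbb E_\Lambda(X-\tilde X)^2\le CR^{-1}\mathbb E_\Lambda X^2+d^{-1}$. Now use the identity
$$\operatorname{Var}_\Lambda X=\operatorname{Cov}_\Lambda(X,\tilde X)+\tfrac12\mathbb E_\Lambda(X-\tilde X)^2.$$
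After absorbing the variance on the right, we obtain $\operatorname{Var}_\Lambda X\le CR^{-1}\log^2d$. Chebyshev's inequality and (S.12) complete the proof. ∎

For the rest of the proof, let $\mathbf x_0=g\sim N(0,I_d)$ be independent of $A$. Then $|c_\lambda|^2=|\hat l_\lambda g|^2/q_\lambda$. Put $\pi_\lambda(s)=\mathbb P(|c_\lambda|^2\le s\mid A)$.

The real and imaginary parts of $\hat l_\lambda g$ have a covariance matrix with eigenvalues $(1\pm|\hat l_\lambda\hat l_\lambda'|)/2$. It follows that
$$\pi_\lambda(s)\le C\sqrt{sq_\lambda}\quad\text{for all }\lambda,\qquad \pi_\lambda(s)\le\frac{sq_\lambda}{\tilde q_\lambda(\{\lambda,\bar\lambda\})^{1/2}}\quad\text{for }\lambda\notin\mathbb R.\tag{S.13}$$

**Lemma S9.** *Let $\mathcal O$ be the event in Lemma S5(b). With $C$ independent of $\alpha$ and $s$,*
$$\mathbb E\Big[1_{\mathcal O}\sum_{\lambda\notin\Omega,\ \operatorname{Im}\lambda\ge0}\pi_\lambda(s)\Big]\le C\sqrt s+Cs\big(1+(\alpha-\tfrac12)\log d\big).$$

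*Proof.* By (S.13), Cauchy–Schwarz and Lemma S1(a),
$$\mathbb E_\Lambda\pi_\lambda(s)\le C(s\|q_\lambda\|_{2,\Lambda})^\theta,$$
where $\theta=1/2$ if $y_\lambda<1$ and $\theta=1$ otherwise.

Choose a large constant $C_1$, and put
$$\psi(w)=(C_1+|w|)^{-2},\qquad L(z)=\sum_{\mu\in\Lambda}\psi(z-\mu).$$
Let $b$ be a square in the closed upper half-plane, with center $z$, and let $\lambda\in b$. Then $(C_0+|\lambda-\mu|^2)^{-1}\ge\psi(z-\mu)$ for every $\mu$. If $\mu\in b$, the difference is at least a positive constant. Since $ne^{-cn}$ is bounded, Lemma S1(b) gives
$$\sum_{\lambda\in\Lambda\cap b}\mathbb E_\Lambda\pi_\lambda(s)\le Cs^\theta\,1_{\{\Lambda\cap b\ne\emptyset\}}\,e^{-\theta L(z)}.\tag{S.14}$$

*Step 1: a bound for $e^{-L(z)}$.* Put $r_0=d^{1/20}$. Let $U$ be $\mathcal E\cap\mathbb H$ with the discs of radius $r_0$ about $\pm a$ removed. We apply Lemma S4 to
$$f(w)=-2\big(\psi(z-w)+\psi(z-\bar w)\big)1_U(w).$$
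We have $|f(w)|\le C/(1+|w-z|^2)$. Hence $\int f^2\le C$ and $|f(w)f(w')||w-w'|^2\le C(|f(w)|+|f(w')|)$. On $U$, we have $e^{-ch(w)/2}/(1+y_w)\le C/r_0$. So (S.1) gives $\mathcal B(f)\le Cr_0^{-1}\log d\le C$. Using (S.6) and (S.1), we conclude that
$$\log\|e^{-L(z)}\|_2\le-\frac1\pi\int_{U\cup\bar U}\psi(z-w)\,dw+C.$$

Replacing $U\cup\bar U$ by $\mathcal E$ costs $O(1)$ if $z$ is farther than $2r_0$ from $\pm a$. Otherwise it costs at most $2\log r_0+C$.

If $z\in\mathcal E$ and $h(z)\ge1$, then (S.2) gives $\pi^{-1}\int_{\mathcal E}\psi(z-w)\,dw=\log D(z)+O(1)$. For any other $z$, choose such a point $z_1$ with $u:=|z-z_1|\le C(1+h(z))$. We have $\psi(z-w)\ge(C_1+u+|z_1-w|)^{-2}$, and
$$\frac1\pi\int_{\mathbb C}\big[(C_1+|w|)^{-2}-(C_1+u+|w|)^{-2}\big]\,dw=2\log(1+u/C_1).$$
It follows that
$$\|e^{-L(z)}\|_2\le\begin{cases}C/(D(z)+\sqrt d),&z\in\mathcal E,\\ C(1+h(z))^2/\sqrt d,&z\notin\mathcal E,\end{cases}\tag{S.15}$$
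with an additional factor $r_0^2$ when $z$ is within distance $2r_0$ of $\pm a$.

*Step 2: summation.* We sum (S.14) over the squares not contained in $\Omega$. There are four cases.

- *Centers within $2r_0$ of $\pm a$.* These contribute at most $Csr_0^6d^{-1/2}+C\sqrt s\,r_0^3d^{-1/4}\le C(s+\sqrt s)$.
- *Other squares in the bottom row.* On $\mathcal O$, only centers in $\mathcal E$ matter. They contribute at most $C\sqrt s\sum_z(D(z)+\sqrt d)^{-1/2}\le C\sqrt s$.
- *Other centers outside $\mathcal E$.* Here $\mathbb P(\Lambda\cap b\ne\emptyset)\le Ce^{-ch(z)}$. By Cauchy–Schwarz, the contribution is at most $Csd^{-1/2}\sum_z(1+h(z))^2e^{-ch(z)/2}\le Cs$.
- *Other centers in $\mathcal E$.* These have $y_z\le d^{2/5}+1$ or $D(z)\le Cd^\alpha$. The first group contributes $O(sd^{-1/10}\log d)$. By the area formula, the second contributes at most $Cs\int_0^{Cd^\alpha}(u+\sqrt d)^{-1}du$.

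Adding these bounds proves the lemma. ∎

## S5. Proof of the Main Theorem

We continue to take $\mathbf x_0=g$, and we put $M=\min_\lambda|c_\lambda|^2$. By (2), $M\le(w_0^*)^2\le4M$.

**Lemma S10.** *Fix an integer $k\geq 1$. Outside a set of matrices $A$ of probability $O(R^{-1/2})$, the following holds. Let $0<t\le R$, let $0\le s_\lambda\le t/\log d$ be functions of $\Lambda$, and put*
$$N=\#\{\lambda\in J:|c_\lambda|^2\le s_\lambda\},\qquad \theta=\sum_{\lambda\in J}s_\lambda q_\lambda.$$
*Then, for $1\le j\le k$,*
$$\mathbb E[N(N-1)\cdots(N-j+1)\mid A]=\theta^j+O(R^{-1/4}t^j).$$

*Proof.* We may assume that $\Lambda$ is regular, and that (S.12) and Proposition S8 hold. Thus $\sum_Jq_\lambda\le C\log d$ and $\max_Jq_\lambda\le2R^2d^{-\alpha}$.

Consider $j$ distinct points of $J$, and let $S$ consist of these points and their conjugates. Given $A$, the vector $(\hat l_{\lambda_i}g)_{i\le j}\in\mathbb C^j$ has density
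$$\pi^{-j}(\det G_S)^{-1/2}\exp\big(-\tfrac12\mathbf z^*G_S^{-1}\mathbf z\big),\qquad \mathbf z=(z_1,\bar z_1,\dots,z_j,\bar z_j)'.$$
We need the probability that $|z_i|^2\le s_{\lambda_i}q_{\lambda_i}$ for every $i$. Each of these thresholds is at most $1/R$.

By Lemma S2 and a union bound, we may assume that $\|G_S-I\|\le CR^{-1/4}$ for every tuple with mutual distances at least $R$. For these tuples, the probability is $(1+O(R^{-1/4}))\prod_is_{\lambda_i}q_{\lambda_i}$.

For every tuple, the Gram–Schmidt formula gives $\det G_S\ge\prod_{\mu\in S}\tilde q_\mu(S)$. The definition of $J$ gives $F_\mu(S)\le(\log d)^C$. By Lemma S1(a) with large $p$ and a union bound, we may therefore assume that $\det G_S\ge1/R$ for all tuples. The probability is then at most $R^{1/2}\prod_is_{\lambda_i}q_{\lambda_i}$.

Finally, consider the tuples that repeat a point or contain two points within distance $R$. By (S.11), their total weight satisfies
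$$\sum\prod_is_{\lambda_i}q_{\lambda_i}\le C\Big(\frac t{\log d}\Big)^j(\log d)^{j-1}\cdot R^2\log^2d\cdot R^2d^{-\alpha}\le\frac{t^j}R.$$
Summing over all tuples proves the lemma. ∎

**Lemma S11.** *For every $\epsilon>0$, we have $M\le d^\epsilon$ w.o.p.*

*Proof.* Fix $\epsilon\in(0,1/10)$ and $k\ge1$. It suffices to show that $\mathbb P(M>d^{4\epsilon})=O(d^{-k})$. Take $\alpha=1-\epsilon$. We will choose $\gamma\le\epsilon/5$ small in terms of $\epsilon$ and $k$. Condition on a regular spectrum.

By (S.11), the eigenvalues with $H_\lambda<R^{-3}$ contribute $o(1)$ to the sum in Lemma S6. Each other eigenvalue contributes at most $R^2d^{-\alpha}$. So at least $d^\alpha/R^2$ eigenvalues in $\Omega$ have $H_\lambda\ge R^{-3}$. By (S.11), we can select among them an $R$-separated set $I$ of size
$$n\ge d^\alpha/R^5\ge d^{1-2\epsilon}.$$

For $\lambda\in I$, (S.4) gives $F_\lambda(S_\lambda)\le R^{C_2}$ with an absolute constant $C_2$. Lemma S1(a) then yields
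$$\mathbb P_\Lambda\big(q_\lambda(S_\lambda)<d^{-\epsilon}\big)\le\big(R^{C_2C_p}d^{-\epsilon}\big)^p.$$
Choose $p=2(k+1)/\epsilon$, and then choose $\gamma\le\epsilon/(2C_2C_p)$. The right side is at most $d^{-k-1}$. By (S.12) and Lemma S2, with conditional probability $1-O(d^{-k})$ we have
$$\min_{\lambda\in I}q_\lambda\ge d^{-1-\epsilon},\qquad \|G_{I\cup\bar I}-I_{2n}\|\le1/2.$$

Condition on such an $A$. Let $X_\lambda=\sqrt2(\operatorname{Re}\hat l_\lambda g,\operatorname{Im}\hat l_\lambda g)$ for $\lambda\in I$. The covariance of $X\in\mathbb R^{2n}$ is unitarily similar to $G_{I\cup\bar I}$. So $X$ has the law of $\xi/\sqrt2+X^\circ$, where $\xi$ is standard Gaussian and $X^\circ$ is an independent centered Gaussian vector with covariance at most the identity.

Except with probability $e^{-cn}$, we have $|X^\circ|^2\le8n$. In that case, at least $n/2$ indices satisfy $|X_\lambda^\circ|\le4$. Given $X^\circ$, the events $|X_\lambda|^2\le2d^{4\epsilon}q_\lambda$ at these indices are independent, and each has probability at least $cd^{-1+3\epsilon}$. Any one of them implies $M\le d^{4\epsilon}$. Therefore
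$$\mathbb P(M>d^{4\epsilon}\mid A)\le e^{-cn}+e^{-cd^\epsilon},$$
which completes the proof. ∎

*Proof of Theorem 1.* The ensemble is invariant under orthogonal conjugation. Hence the conditional law of $\big((w_0^*)^2/|\mathbf x_0|^2,\lambda_*\big)$ given $\mathbf x_0$ does not depend on $\mathbf x_0$. It is enough to treat $\mathbf x_0=g$. Note that $|g|^2/d\to1$ in every $L^p$.

*Step 1: the limit law.* Fix $t>0$, and take $s_\lambda=s:=t/\log d$. By Proposition S8 and Lemma S10, the conditional factorial moments of $N$ converge in probability to those of a Poisson variable with mean $t(1-\alpha)/\nu$. The Bonferroni inequalities and bounded convergence give
$$\mathbb P(N=0)\to e^{-t(1-\alpha)/\nu}.$$

Next consider the eigenvalues outside $J$. Proposition S8 gives $\sum_{(\Lambda\cap\Omega)\setminus J}q_\lambda=o(\log d)$ with probability tending to one. By (S.13), and Lemma S2 applied to single conjugate pairs, w.o.p. $\pi_\lambda(s)\le2sq_\lambda$ throughout $\Omega$. Together with Lemma S9, this shows that
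$$\limsup_{d\to\infty}\mathbb P\big(|c_\lambda|^2\le t/\log d\text{ for some }\lambda\notin J\cup\bar J\big)\le Ct(\alpha-\tfrac12).\tag{S.16}$$
Letting $\alpha\downarrow1/2$, we conclude that
$$\mathbb P(M\log d>t)\to e^{-t/(2\nu)}.$$

Real eigenvalues lie outside $J\cup\bar J$ for every $\alpha$. So (S.16) also shows that $\log d\cdot\min_{\lambda\in\Lambda\cap\mathbb R}|c_\lambda|^2\to\infty$ in probability, where an empty minimum is infinite. Thus $(w_0^*)^2=4M$ with probability tending to one. This proves (i).

*Step 2: the weakest mode.* Fix $\beta\in(\alpha,1)$. Repeat Step 1 with $s_\lambda=t_1/\log d$ on $\Omega_\beta$, and $s_\lambda=t_2/\log d$ elsewhere. Proposition S8, applied with both $\alpha$ and $\beta$, gives the limiting Poisson mean
$$\big[t_1(1-\beta)+t_2(\beta-\alpha)\big]/\nu.$$
Let $\alpha\downarrow1/2$. The minima of $|c_\lambda|^2\log d$ over $\Omega_\beta$ and over the rest of the closed upper half-plane converge jointly to independent exponential variables. Their rates are $(1-\beta)/\nu$ and $(\beta-\frac12)/\nu$.

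Taking $\operatorname{Im}\lambda_*\ge0$, we get
$$\mathbb P(\lambda_*\in\Omega_\beta)\to2(1-\beta)\qquad\text{for every }\beta\in(1/2,1).$$
Since $\beta$ can be arbitrarily close to $1/2$, with probability tending to one $\lambda_*$ lies in $\mathcal E$ and has imaginary part at least $d^{2/5}$. As $D\asymp\sqrt d\,h$ in $\mathcal E$, (iii) follows.

*Step 3: moments.* Fix an integer $p\ge1$, and take $\alpha=3/4$ and $\gamma=1/80$. For $1\le t\le R$, apply Lemma S10 with $s_\lambda=t/\log d$ and $k=4p$. Outside its exceptional set, Proposition S8 gives $\theta\asymp t$. Expressing central moments through factorial moments, and comparing with the Poisson law, gives
$$\mathbb E[(N-\theta)^{4p}\mid A]\le C\big(t^{2p}+R^{-1/4}t^{4p}\big).$$
Markov's inequality yields
$$\mathbb P(M\log d>t)\le\mathbb P(N=0)\le C\big(t^{-2p}+R^{-1/4}\big),\qquad 1\le t\le R.$$
With $\epsilon=\gamma/(8p)$, integration gives $\mathbb E\min(M\log d,d^\epsilon)^p\le C$.

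For each $\lambda\in\Lambda$, Lemma S1(a) gives
$$\mathbb E_\Lambda M^{2p}\le C\,\mathbb E_\Lambda q_\lambda^{-2p}\le CF_\lambda(\Lambda)^{C}.$$
Minimizing over $\lambda$ and applying Lemma S7, we get $\mathbb EM^{2p}\le d^{C}$. By Cauchy–Schwarz and Lemma S11,
$$\mathbb E\big[(M\log d)^p;\ M\log d>d^\epsilon\big]\to0.$$

Thus all moments of $(w_0^*)^2\log d$ are bounded. Since $(w_0^*)^2/|g|^2$ is independent of $|g|$, the same is true of the normalized variable in (i). Its moments therefore converge to those of the standard exponential law, namely $\Gamma(1+p)$ for every real $p>0$. For general $\mathbf x_0$, this variable has the same law and is independent of $\mathbf x_0$. This proves (ii). ∎
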